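\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Res}{\mathcal R}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\med}{\mathrm{med}}

\title{Shifted Outer Smoothing Attains the Optimal Block Complexity of
Non-smooth Non-convex Finite-Sum Coupled Compositional Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For non-smooth finite-sum coupled compositional optimization (FCCO), Chen et al.\
(2025) introduced approximate $\epsilon$-stationarity, in which every block takes a
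subgradient of its outer function at its own nearby point. They reach it by
minimizing an objective whose outer functions are replaced by Moreau envelopes. We
ask whether this reduction loses anything, and show that it loses a polynomial factor.
Suppose that there are $n\ge\epsilon^{-2}$ blocks and that each can be evaluated
exactly. Then every algorithm needs $\Omega(\epsilon^{-7/2})$ block evaluations to
make the smoothed objective stationary. In contrast, the complexity of approximate
stationarity is $\tilde\Theta(\epsilon^{-3})$, the rate of variance reduction for
smooth losses. The best earlier bound that we know of without dependence on $n$ or
the dimension is $O(\epsilon^{-4})$. Our algorithm shifts each envelope by a few past
multipliers, with the sign opposite to that of the augmented Lagrangian. A change of
multiplier then lowers a potential, and this decrease pays for the variance of the
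gradient estimator. For stochastic inner functions with hinge-type outer functions,
or with $n\gtrsim\epsilon^{-2}$, the algorithm uses $\tilde O(\epsilon^{-5})$ samples
in place of $O(n\epsilon^{-5})$, and it keeps no table of per-block estimates.
\end{abstract}

\section{Introduction}
We study the FCCO problem
\begin{equation}\label{eq:fcco}
\min_{w\in\R^d}F(w):=\frac1n\sum_{i=1}^n f_i(g_i(w)),
\end{equation}
where each $f_i:\R^{d_1}\to\R$ is weakly convex and possibly non-smooth, and each
$g_i:\R^d\to\R^{d_1}$ is smooth and may be an expectation $\E g_i(w,\xi)$. The pair
$(f_i,g_i)$ is called a block. Examples include group distributionally robust
optimization with CVaR, and training a smooth model under the hinge or absolute loss.

Chen et al.~\cite{chen} call $w$ \emph{approximately $\epsilon$-stationary} if some
subgradients $y_i$ of $f_i$, taken within distance $\epsilon$ of $g_i(w)$, satisfy
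$\|\frac1n\sum_i\nabla g_i(w)y_i\|\le\epsilon$. They obtain such a point by
\emph{outer smoothing}: every $f_i$ is replaced by its Moreau envelope with parameter
$\lambda=\Theta(\epsilon)$, and the resulting function $F_\lambda$ is made
$\epsilon$-stationary. They observe that variance reduction of the gradient does not
improve their rate, because $F_\lambda$ is only $O(1/\epsilon)$-smooth.

The definition, however, allows more than the reduction uses. Outer smoothing makes
$y_i$ a fixed function of $g_i(w)$, whereas the definition lets $y_i$ depend on the
path that led to $w$. We therefore ask:
\begin{center}
\emph{Is approximate stationarity cheaper than stationarity of the smoothed objective?}
\end{center}
We measure cost in block calls, that is, evaluations of one $g_i$ and its Jacobian at
one point. This is the cost that remains however large the inner batches are.

\begin{table}[t]
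\centering
\caption{Dimension-free bounds for \eqref{eq:fcco}, with $\lambda=\Theta(\epsilon)$.
Each target implies approximate $O(\epsilon)$-stationarity. $B_2$ is the inner batch
size. The last column concerns stochastic inner functions (see
Theorem~\ref{thm:noisy} for our conditions). The lower bounds hold for
$n\ge\epsilon^{-2}$.}
\label{tab}
\medskip
\begin{tabular}{llcc}
\toprule
Method & Target & Block calls & Inner samples\\
\midrule
SONEX~\cite{chen} & stationarity of $F_\lambda$ & $O(nB_2^{-1/2}\epsilon^{-5})$ & $O(n\epsilon^{-5})$\\
Stochastic subgradient~\cite{dd} & near stationarity & $O(\epsilon^{-4})$ & --\\
SPIDER~\cite{spider} on $F_\lambda$ & stationarity of $F_\lambda$ & $O(\epsilon^{-4})$ & --\\
SHOT (this paper) & approximate stationarity & $\tilde O(\epsilon^{-3})$ & $\tilde O(\epsilon^{-5})$\\
\midrule
Lower bounds (this paper) & approximate stationarity & $\Omega(\epsilon^{-3})$ & --\\
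 & stationarity of $F_\lambda$ & $\Omega(\epsilon^{-7/2})$ & --\\
 & near stationarity & $\Omega(\epsilon^{-4})$ & --\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent{\bf Novelty.}
Recursive gradient estimators are accurate when the multipliers $y_i$ change slowly.
The usual analysis bounds this change by $1/\lambda$ times the distance traveled. We
instead let the smoothing depend on the past, so that changing a multiplier dissipates
energy, as friction would. The total squared change, summed over all dyadic time
scales, is then $\tilde O(1/\lambda)$, however long the trajectory is. The memory is
organized on a tree. As a result, the multiplier of a newly sampled block can be
rebuilt from logarithmically many past iterates.

\medskip\noindent{\bf Contributions and Significance.}
We separate the allowed displacement $\delta$ from the gradient tolerance $\epsilon$.
First, our algorithm SHOT (SHifted Outer smoothing on a Tree) needs
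$\tilde O(\delta^{-1}\epsilon^{-2}+\epsilon^{-3})$ block calls, for all $n$, $d$ and
$d_1$. Second, this is optimal up to logarithms among all randomized algorithms when
$\epsilon^2\le\delta\le\epsilon$ and $n\ge\epsilon^{-2}$. Third, making $F_\lambda$
stationary takes $\Omega(\lambda^{-1/2}\epsilon^{-3})$ calls, so no solver for the
smoothed objective can match SHOT. Finally, SHOT tolerates stochastic inner functions.
Table~\ref{tab} lists the bounds for $\delta=\epsilon$.

\section{Related work}
\noindent{\bf FCCO.}
The methods of \cite{sox,msvr,msvr2} for smooth FCCO, and those of \cite{sonx,chen} for
non-smooth FCCO, keep one estimate per block, and their bounds grow with $n$. Biased
mini-batch methods avoid this dependence. With variance reduction they use
$O(\epsilon^{-5})$ samples when the outer functions are smooth~\cite{cso}. For exact
blocks and non-smooth outer functions, stochastic model-based methods take
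$O(\epsilon^{-4})$ calls~\cite{dd}, while the bounds for incremental prox-linear
methods grow with $n$~\cite{dp}.

\medskip\noindent{\bf Smoothing techniques.}
For a linear inner map, a criterion of the same form as approximate stationarity
appears in~\cite{bw}. Shifted Moreau envelopes are the basis of the augmented
Lagrangian method~\cite{rock}; we use the opposite shift. Our nested anchors resemble
recursive regularization~\cite{az}, but they act on the multipliers. Goldstein
stationarity is a different relaxation, with first-order complexity of order
$\delta^{-1}\epsilon^{-3}$~\cite{cmo,korn}.

\medskip\noindent{\bf Variance reduction and lower bounds.}
Recursive estimators are due to \cite{sarah,spider}, and nested and tree-shaped
versions appear in \cite{snvrg,arora}. Our estimator is of this known type. The
leading terms of those bounds are linear in the smoothness constant, as is the recent
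finite-sum bound of \cite{mbprox} for smooth weakly convex components. Our lower bounds
use a chain of hidden directions, following \cite{carmon,arjevani}. A radial chain
whose directions are spread over the components is used for smooth finite sums
in~\cite{wu}. In our construction a kink of the outer function switches the hidden
directions on and off.

\section{Preliminaries}
Norms are Euclidean for vectors and operator norms for matrices, unless marked
otherwise. We write $\nabla g_i(w)\in\R^{d\times d_1}$ for the transposed Jacobian.
The notation $\tilde O$ hides polylogarithmic factors that do not depend on $n$, $d$
or $d_1$. We work under condition (A1) of \cite{chen}.

\begin{assumption}\label{asm}
Each $f_i$ is $C_f$-Lipschitz and $\rho_f$-weakly convex, and its proximal mapping is
available. Each $g_i$ is $C_g$-Lipschitz and has an $L_g$-Lipschitz Jacobian.
Moreover, $F(w_0)-\inf F\le\Delta$.
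\end{assumption}

For such an outer function $f$ and $0<\mu\le1/(2\rho_f)$, let
$f_\mu(u)=\min_p\{f(p)+\|u-p\|^2/(2\mu)\}$, with minimizer $\prox_{\mu f}(u)$. We use
the standard facts
\begin{gather}
\nabla f_\mu(u)=\frac{u-\prox_{\mu f}(u)}{\mu}\in\partial f(\prox_{\mu f}(u)),\qquad
\|\nabla f_\mu\|\le C_f,\qquad f-\frac{\mu C_f^2}{2}\le f_\mu\le f,\label{eq:moreau}\\
f_\mu(u')\le f_\mu(u)+\langle\nabla f_\mu(u),u'-u\rangle+\frac{\|u'-u\|^2}{2\mu}.\label{eq:upper}
\end{gather}
The outer smoothed objective is $F_\lambda=\frac1n\sum_if_{i,\lambda}\circ g_i$.

\begin{definition}
For $\delta\ge0$, let $S_i^\delta(u)=\bigcup_{\|p-u\|\le\delta}\partial f_i(p)$ and
\[
\Res_\delta(w)=\min\Big\{\Big\|\frac1n\sum_{i=1}^n\nabla g_i(w)y_i\Big\|:\ y_i\in S_i^\delta(g_i(w))\Big\}.
\]
\end{definition}

\noindent{\bf Remark:}
The sets $S_i^\delta(u)$ are compact, and no convex hull is taken. Approximate
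$\epsilon$-stationarity \cite[Definition~4.1]{chen} is the condition
$\Res_\epsilon(w)\le\epsilon$. By the chain rule,
$\Res_0(w)=\mathrm{dist}(0,\partial F(w))$. A point $w$ is \emph{nearly
$\epsilon$-stationary} if $\Res_0(w')\le\epsilon$ for some $w'$ with
$\|w'-w\|\le\epsilon$. This implies $\Res_{C_g\epsilon}(w)\le(1+C_fL_g)\epsilon$.

\section{Shifted Smoothing of Non-smooth FCCO}
The method rests on the following inequality, proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:key}
Let $f$ be Lipschitz and $\rho_f$-weakly convex, and let $0<\kappa<\mu\le1/(2\rho_f)$.
For all $u$ and $y$,
\begin{equation}\label{eq:key}
f_{\mu-\kappa}(u-\kappa y)+\frac\kappa2\|y\|^2\ \ge\ f_\mu(u)+\frac\kappa4\|\nabla f_\mu(u)-y\|^2 .
\end{equation}
If $y=\nabla f_\mu(u)$, then equality holds and $\nabla f_{\mu-\kappa}(u-\kappa y)=y$.
\end{lemma}

Take $y$ to be the multiplier at an anchor point. The left side of \eqref{eq:key} is
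then an upper model of $f_\mu$ that is tight at the anchor. Its gradient is still a
subgradient of $f$ at a point within $\mu C_f$ of $u$. If we descend on this model and
later discard it, the objective falls by at least $\kappa/4$ times the squared change
of the multiplier.

For the hinge, $\nabla f_\mu$ rises from $0$ to $1$ on $[0,\mu]$. The model moves this
ramp to $[0,\mu-\kappa]$ if $y=0$, and to $[\kappa,\mu]$ if $y=1$. In either case it
resists a crossing of the kink.

\subsection{A Single-loop Method for Exact Blocks}
We use one anchor for each dyadic time scale. Let $T=2^J$. For $0<t<T$, let
$2^{\nu(t)}$ be the largest power of two dividing $t$, and call $\pi(t)=t-2^{\nu(t)}$
the parent of $t$. Put $\nu(0)=J$. The \emph{chain} of $t$ is
$\{t,\pi(t),\pi(\pi(t)),\dots,0\}$, which has at most $J+1$ elements. Set
\[
\tau=\frac{\lambda}{2(J+1)},\qquad \lambda_t=\frac\lambda2+(\nu(t)+1)\tau ,
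\]
so that $\lambda_0=\lambda$ and $\lambda_t<\lambda_{\pi(t)}$. The shift and the
multiplier of block $i$ are defined by $a_{i,0}=0$ and
\begin{equation}\label{eq:rec}
y_{i,t}=\nabla f_{i,\lambda_t}\big(g_i(w_t)-a_{i,t}\big),\qquad
a_{i,t}=a_{i,\pi(t)}+(\lambda_{\pi(t)}-\lambda_t)\,y_{i,\pi(t)}\quad(t>0).
\end{equation}
These quantities are not stored. When block $i$ is drawn, they are recomputed along the
chain of $t$, using at most $J+1$ block calls and proximal mappings.
Algorithm~\ref{alg} only needs to keep $w_s$ and $v_s$ for $s$ in the current chain.

\begin{algorithm}[t]
\caption{SHOT for solving \eqref{eq:fcco}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $w_0$, $\lambda$, $\eta$, $b$, $T=2^J$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw a batch $\mathcal B_t$ of $b\,2^{\nu(t)}$ independent uniform indices.
\STATE For $i\in\mathcal B_t$, evaluate \eqref{eq:rec} along the chain of $t$, starting from $0$.
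\STATE Set $v_t=v_{\pi(t)}+\frac1{|\mathcal B_t|}\sum_{i\in\mathcal B_t}
\big(\nabla g_i(w_t)y_{i,t}-\nabla g_i(w_{\pi(t)})y_{i,\pi(t)}\big)$,
omitting the terms with $\pi(t)$ if $t=0$.
\STATE Update $w_{t+1}=w_t-\eta v_t$.
\ENDFOR
\STATE {\bf Output:} $\bar w$ drawn uniformly from $w_0,\dots,w_{T-1}$.
\end{algorithmic}
\end{algorithm}

Given $\delta>0$ and $0<\epsilon\le C_fC_g$, let $\bar\Delta=\Delta+3C_f\delta$ and choose
\begin{equation}\label{eq:par}
\begin{gathered}
\lambda=\min\Big\{\frac{\delta}{C_f},\frac1{2\rho_f}\Big\},\qquad
L=\frac{4C_g^2}{\lambda}+C_fL_g,\qquad \eta=\frac1{2L},\\
J=\Big\lceil\log_2\frac{8\bar\Delta}{\eta\epsilon^2}\Big\rceil,\qquad
b=\Big\lceil(J+1)\Big(1+\frac{8\eta C_f^2C_gL_g}{\epsilon}\Big)\Big\rceil .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{asm}, SHOT with the parameters \eqref{eq:par} satisfies
$\E\,\Res_\delta(\bar w)^2\le\epsilon^2$. The number of block calls and proximal
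mappings is
\[
O\Big(J^3\bar\Delta\Big(\frac{C_fC_g^2}{\delta\epsilon^2}+\frac{\rho_fC_g^2}{\epsilon^2}
+\frac{C_f^2C_gL_g}{\epsilon^3}\Big)\Big).
\]
For $\delta=\epsilon$ this is $O(\epsilon^{-3}\log^3(1/\epsilon))$.
\end{theorem}

\subsection{Stochastic Inner Functions}
Now let $g_i(w)=\E g_i(w,\xi)$. We use the noise conditions of SONEX, with the Jacobian
variance measured in Frobenius norm and the mean Lipschitz condition in mean-square
form. The sampled Jacobians need not be Lipschitz.

\begin{assumption}\label{asm:noise}
The samples $g_i(w,\xi)$ and $\nabla g_i(w,\xi)$ are unbiased, with variances at most
$\sigma_0^2$ and $\sigma_1^2$. Moreover,
$\E\|g_i(w,\xi)-g_i(w',\xi)\|^2\le C_g^2\|w-w'\|^2$.
\end{assumption}

Since only variances are bounded, we use a Lipschitz version of the median of means.
Let $\med(u_1,u_2,u_3)$ be the projection of $u_3$ onto the ball with center $u_1$ and
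radius $\|u_2-u_1\|$. Let $\hat g_i^{[0]}(\cdot)$ be the mean of $B$ independent sample
functions, and let $\hat g_i^{[j+1]}$ be the pointwise $\med$ of three independent
copies of $\hat g_i^{[j]}$. Let $j_*\ge0$ be the least integer with
$2^{-2^{j_*}}\le\epsilon/(2C_fC_g)$, and put
\[
B=\Big\lceil16^{j_*}\Big(\frac{6\sigma_0^2}{\delta^2}+\frac{16C_f^2(C_g^2+\sigma_1^2)}{\epsilon^2}\Big)\Big\rceil .
\]
For each drawn index $i$, \emph{stochastic SHOT} draws one copy of $\hat g_i^{[j_*]}$
and uses it in place of $g_i$ along the whole chain in \eqref{eq:rec}. Each Jacobian in
line~5 is replaced by a mean of $B$ fresh samples.

\begin{theorem}\label{thm:noisy}
Let Assumptions~\ref{asm} and~\ref{asm:noise} hold. Suppose that all sets
$S_i^{2\delta}(u)$ are convex, or that $n\ge(C_fC_g/\epsilon)^2$. Then stochastic SHOT
with the parameters \eqref{eq:par} satisfies $\E\,\Res_{2\delta}(\bar w)\le3\epsilon$.
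For $\delta=\epsilon$ it makes $\tilde O(\epsilon^{-3})$ mini-batch block calls and
$\tilde O(\epsilon^{-5})$ sample evaluations, independently of $n$.
\end{theorem}

\noindent{\bf Remark:}
If $d_1=1$, the set $S_i^{2\delta}(u)$ is the image of an interval under an upper
semicontinuous map with interval values. It is therefore connected, and hence convex.
The same follows when $f_i$ is a linear function plus a function of one linear form.
This covers the CVaR objective and the hinge penalties in~\cite{chen}. Both theorems
are proved in Appendix~\ref{app:up}.

\section{Lower Bounds and the Cost of Outer Smoothing}
In this section an algorithm is any randomized procedure that makes exact block calls
at arbitrary points and then outputs a point $\bar w$. It knows the outer functions
completely.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ such that the following holds for
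$0<\epsilon\le c_0$ and $n\ge\epsilon^{-2}$. Call an instance admissible if it
satisfies Assumption~\ref{asm} with $w_0=0$ and $C_g,L_g,\Delta\le C_0$, and every
outer function is the convex function $f(u_0,u)=u_0+\|[u]_+\|$.
\begin{itemize}
\item[(a)] Let $0\le\delta\le1/4$. For every algorithm making at most
$c_0\epsilon^{-2}/\max\{\delta,\epsilon^2\}$ calls, there is an admissible instance on
which, with probability at least $1/2$, $\Res_\delta(w)\ge4\epsilon$ for all $w$ with
$\|w-\bar w\|\le4\epsilon$.
\item[(b)] Let $C_0\epsilon^2\le\lambda\le1/4$. For every algorithm making at most
$c_0\lambda^{-1/2}\epsilon^{-3}$ calls, there is an admissible instance on which, with
probability at least $1/2$, $\|\nabla F_\lambda(w)\|\ge4\epsilon$ for all $w$ with
$\|w-\bar w\|\le4\epsilon$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:low}. Together with Theorem~\ref{thm:exact}, it
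answers our question.

\begin{corollary}
For $n\ge\epsilon^{-2}$ and $\epsilon^2\le\delta\le\epsilon$, the dimension-free block
complexity of achieving $\E\,\Res_\delta(\bar w)\le\epsilon$ is
$\tilde\Theta(\delta^{-1}\epsilon^{-2})$. In particular, approximate
$\epsilon$-stationarity costs $\tilde\Theta(\epsilon^{-3})$ calls. A stationary or
nearly stationary point of $F_\lambda$ with accuracy $\epsilon$ and
$\lambda=\Theta(\epsilon)$ costs $\Omega(\epsilon^{-7/2})$. A nearly
$\epsilon$-stationary point of $F$ costs $\Omega(\epsilon^{-4})$.
\end{corollary}

\section{Conclusions and Discussion}
With many blocks, approximate stationarity can be reached at the rate known for smooth
losses, up to logarithms. Neither stationarity of the outer smoothed objective nor near
stationarity can be reached at that rate. Our results have three limitations. The lower
bounds use an inner dimension that grows with $1/\epsilon$. We do not determine the
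block complexity for $n\ll\epsilon^{-2}$. Finally, we do not claim that the number of
inner samples in Theorem~\ref{thm:noisy} is optimal.

\appendix
\section{Proofs of Technical Lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:key}}
Let $y^+=\nabla f_\mu(u)$ and $\mu'=\mu-\kappa$. For any $p$, write $r=u-p$. Expanding
the squares gives
\[
\frac{\|r-\kappa y\|^2}{2\mu'}+\frac\kappa2\|y\|^2=\frac{\|r\|^2}{2\mu}+\frac{\kappa}{2\mu\mu'}\|r-\mu y\|^2 .
\]
The function $p\mapsto f(p)+\|r\|^2/(2\mu)$ is $1/(2\mu)$-strongly convex, and it is
minimized where $r=\mu y^+$. Therefore
\begin{align*}
f(p)+\frac{\|r-\kappa y\|^2}{2\mu'}+\frac\kappa2\|y\|^2-f_\mu(u)
&\ge\frac{\|r-\mu y^+\|^2}{4\mu}+\frac{\|r-\mu y\|^2}{2\mu\mu'/\kappa}\\
&\ge\frac{\mu^2\|y^+-y\|^2}{4\mu+2\mu\mu'/\kappa}\ \ge\ \frac\kappa4\|y^+-y\|^2 .
\end{align*}
The second step uses the triangle and Cauchy--Schwarz inequalities, and the third uses
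$4\kappa+2\mu'\le4\mu$. Minimizing over $p$ proves \eqref{eq:key}.

If $y=y^+$, the left side vanishes at $p=u-\mu y$. Thus equality holds, this point is
$\prox_{\mu'f}(u-\kappa y)$, and
$\nabla f_{\mu'}(u-\kappa y)=(\mu y-\kappa y)/\mu'=y$. \qed

\subsection{Properties of the Median}
\begin{lemma}\label{lem:med}
The map $\med$ commutes with translations, vanishes at $(0,0,0)$, and satisfies
\[
\|\med(u_1,u_2,u_3)-\med(u_1',u_2',u_3')\|\le2\|u_1-u_1'\|+\|u_2-u_2'\|+\|u_3-u_3'\|.
\]
If two of its arguments have norm at most $r$, its value has norm at most $3r$.
\end{lemma}
\begin{proof}
The first two properties are immediate. The projection of a point onto a ball is
$1$-Lipschitz separately in the point, the center and the radius, which gives the
inequality. For the last claim, the value lies within $\|u_2-u_1\|$ of $u_1$, lies on
the segment $[u_1,u_3]$, and lies within
$[\|u_3-u_1\|-\|u_2-u_1\|]_+\le\|u_3-u_2\|$ of $u_3$. These three facts handle the
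three possible pairs.
\end{proof}

\section{Convergence Analysis of SHOT}\label{app:up}
We treat both versions together. A \emph{draw} $\omega$ consists of a uniform index $i$
and a random map $\hat g_\omega=g_i+D_\omega$, which replaces $g_i$ in \eqref{eq:rec}.
Denote the resulting shifts and multipliers by $a_{\omega,t}$ and $y_{\omega,t}$. Let
$\varsigma=\epsilon/(4C_f)$, so that $\varsigma\le C_g/4$. We require that, conditionally
on $i$ and for all $w,w'$,
\begin{equation}\label{eq:inexact}
\E\|D_\omega(w)\|\le\delta,\qquad \E\|D_\omega(w)-D_\omega(w')\|^2\le\varsigma^2\|w-w'\|^2 .
\end{equation}
We also require that each Jacobian estimate uses fresh randomness, is unbiased, and has
mean squared error at most $\varsigma^2$.

Let $\E_\omega$ denote expectation over a draw independent of the run, with the iterates
held fixed. Define
\[
G_t=\E_\omega[\nabla g_i(w_t)y_{\omega,t}],\qquad
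Y_t=\E_\omega\|y_{\omega,t}-y_{\omega,\pi(t)}\|^2\quad(t>0),\qquad Y_0=0 .
\]

\begin{proposition}\label{prop}
Under these requirements, Assumption~\ref{asm} and \eqref{eq:par}, we have
$\frac1T\sum_{t<T}\E\|G_t\|^2\le\epsilon^2$. Moreover,
$y_{\omega,t}\in S_i^\delta(\hat g_\omega(w_t))$ for every $\omega$ and $t$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop}}
Induction along the chain gives $\|a_{\omega,t}\|\le(\lambda-\lambda_t)C_f$. By
\eqref{eq:moreau}, $y_{\omega,t}$ is a subgradient of $f_i$ at
$\hat g_\omega(w_t)-a_{\omega,t}-\lambda_ty_{\omega,t}$. This point is within
$\lambda C_f\le\delta$ of $\hat g_\omega(w_t)$, which proves the second claim.

\medskip\noindent{\bf Step 1: the potential.}
Fix a draw and omit the indices $\omega$ and $i$. Let $\gamma_0=0$ and
$\gamma_t=\gamma_{\pi(t)}+\frac12(\lambda_{\pi(t)}-\lambda_t)\|y_{\pi(t)}\|^2$. For
$0<\mu\le\lambda_t$ define
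\[
M_{t,\mu}(u)=f_\mu\big(u-a_t-(\lambda_t-\mu)y_t\big)+\gamma_t+\frac{\lambda_t-\mu}{2}\|y_t\|^2 .
\]
These models have three properties.
\begin{itemize}
\item[(i)] $M_{0,\lambda}=f_\lambda$, and $M_{t,\lambda_t}=M_{\pi(t),\lambda_t}$ for
$t>0$. This follows from the definitions.
\item[(ii)] $M_{t,\mu'}\ge M_{t,\mu}$ for $\mu'<\mu\le\lambda_t$. This is
Lemma~\ref{lem:key} at the point $u-a_t-(\lambda_t-\mu)y_t$, with $y=y_t$ and
$\kappa=\mu-\mu'$.
\item[(iii)] At $u=\hat g(w_t)$, all the models $M_{t,\mu}$ have the same value, and
their gradient is $y_t$. This is the equality case of Lemma~\ref{lem:key}.
\end{itemize}
Let $P_t(w)=\E_\omega M_{t,\lambda/2}(\hat g_\omega(w))$. Applying (i) and (ii) along the
chain gives $M_{t,\lambda/2}\ge f_\lambda$. By \eqref{eq:moreau} and \eqref{eq:inexact},
it follows that $P_t\ge\inf F-\frac32C_f\delta$. By (i) and (iii),
$P_0(w_0)\le F(w_0)+C_f\delta$. Hence
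\begin{equation}\label{eq:gap}
P_0(w_0)-P_{T-1}(w_T)\le\Delta+\tfrac52C_f\delta .
\end{equation}

\noindent{\bf Step 2: changing the model lowers the potential.}
Fix $0<t<T$, let $\nu=\nu(t)$, and put $\mu_\ell=\lambda/2+(\ell+1)\tau$ for
$\ell\ge-1$. For $0\le\ell\le\nu$ let $s_\ell=t-2^\ell$, so that $s_0=t-1$ and
$s_\nu=\pi(t)$. If $\ell<\nu$, then $\nu(s_\ell)=\ell$ and $\pi(s_\ell)=s_{\ell+1}$.
Properties (ii) and (i) then give
\[
M_{s_\ell,\mu_{\ell-1}}\ge M_{s_\ell,\mu_\ell}=M_{s_{\ell+1},\mu_\ell}.
\]
Chaining these inequalities yields $M_{t-1,\lambda/2}\ge M_{\pi(t),\lambda_t-\tau}$,
which is an identity if $\nu=0$.

Now apply Lemma~\ref{lem:key} at $\hat g(w_t)-a_t$, with $\mu=\lambda_t$, $\kappa=\tau$
and $y=y_{\pi(t)}$. It gives
\[
M_{\pi(t),\lambda_t-\tau}(\hat g(w_t))\ge M_{t,\lambda_t}(\hat g(w_t))+\frac\tau4\|y_t-y_{\pi(t)}\|^2 .
\]
Using (iii) and averaging over $\omega$, we obtain
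\begin{equation}\label{eq:drop}
P_t(w_t)\le P_{t-1}(w_t)-\frac\tau4Y_t .
\end{equation}

\noindent{\bf Step 3: descent.}
Let $z=w_{t+1}-w_t=-\eta v_t$ and $q_\omega=\hat g_\omega(w_{t+1})-\hat g_\omega(w_t)$.
By Assumption~\ref{asm} and \eqref{eq:inexact},
\[
\E_\omega\langle y_{\omega,t},q_\omega\rangle\le\langle G_t,z\rangle+\frac{C_fL_g}{2}\|z\|^2+\frac\epsilon4\|z\|,
\qquad \E_\omega\|q_\omega\|^2\le(C_g+\varsigma)^2\|z\|^2\le2C_g^2\|z\|^2 .
\]
Apply \eqref{eq:upper} with $\mu=\lambda/2$, together with (iii). This bounds
$P_t(w_{t+1})-P_t(w_t)$ by $\langle G_t,z\rangle+\frac L2\|z\|^2+\frac\epsilon4\|z\|$.
Since $\eta L=1/2$, with $e_t=v_t-G_t$ we get
\[
\frac{P_t(w_{t+1})-P_t(w_t)}{\eta}\le-\frac12\|G_t\|^2+\frac12\|e_t\|^2-\frac14\|v_t\|^2+\frac\epsilon4\|v_t\| .
\]
Summing over $t$ and using \eqref{eq:gap} and \eqref{eq:drop} gives
\begin{equation}\label{eq:sum}
\sum_{t<T}\Big(\frac12\|G_t\|^2+\frac14\|v_t\|^2+\frac{\tau}{4\eta}Y_t\Big)
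\le\frac{\Delta+\frac52C_f\delta}{\eta}+\sum_{t<T}\Big(\frac12\|e_t\|^2+\frac\epsilon4\|v_t\|\Big).
\end{equation}

\noindent{\bf Step 4: variance.}
Let $\zeta_0=e_0$ and $\zeta_t=e_t-e_{\pi(t)}$ for $t>0$. Each $\zeta_t$ has mean zero
given the samples drawn before time $t$, so these vectors are orthogonal in $L^2$. The
error $e_t$ is the sum of $\zeta_s$ over the chain of $t$. A time $s$ lies in the chain
of $t$ exactly when $s\le t<s+2^{\nu(s)}$. Hence
\[
\sum_{t<T}\E\|e_t\|^2=\sum_{s<T}2^{\nu(s)}\E\|\zeta_s\|^2 .
\]
We have $\|\nabla g_i(w)-\nabla g_i(w')\|^2\le2C_gL_g\|w-w'\|$. Thus for $s>0$, one
summand in line~5 has conditional second moment at most
\[
2C_g^2Y_s+4C_f^2C_gL_g\|w_s-w_{\pi(s)}\|+2C_f^2\varsigma^2 .
\]
For $s=0$ the bound is $C_f^2C_g^2+C_f^2\varsigma^2$. The intervals $[\pi(s),s)$ with a
common value of $\nu(s)$ are disjoint, so
$\sum_{s>0}\|w_s-w_{\pi(s)}\|\le J\eta\sum_t\|v_t\|$. As the batch size is
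$b2^{\nu(s)}$, we conclude that
\begin{equation}\label{eq:var}
\frac12\sum_{t<T}\E\|e_t\|^2\le\frac{C_f^2C_g^2}{2}+\frac{T\epsilon^2}{16}
+\frac{C_g^2}{b}\sum_{t<T}\E Y_t+\frac{2J\eta C_f^2C_gL_g}{b}\sum_{t<T}\E\|v_t\| .
\end{equation}

\noindent{\bf Step 5: conclusion.}
Since $\eta\le\lambda/(8C_g^2)$, the choice of $b$ gives
\[
\frac{C_g^2}{b}\le\frac{C_g^2}{J+1}\le\frac{\tau}{4\eta},\qquad
\frac{2J\eta C_f^2C_gL_g}{b}\le\frac\epsilon4,\qquad
\frac{C_f^2C_g^2}{2}\le\frac{C_f\delta}{16\eta}.
\]
Insert \eqref{eq:var} into the expectation of \eqref{eq:sum}. The terms $Y_t$ on the
left absorb those on the right. Using
$\frac\epsilon2\|v_t\|-\frac14\|v_t\|^2\le\frac{\epsilon^2}{4}$, we obtain
\[
\frac1{2T}\sum_{t<T}\E\|G_t\|^2\le\frac{\bar\Delta}{\eta T}+\frac{5\epsilon^2}{16}\le\frac{7\epsilon^2}{16}.
\]
This proves the first claim. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
Here $D_\omega=0$, so Proposition~\ref{prop} gives $\Res_\delta(w_t)\le\|G_t\|$ and hence
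the stated accuracy. The number of draws is $b\sum_t2^{\nu(t)}=bT(1+J/2)$, and each
costs at most $J+1$ calls. Since $8\bar\Delta/(\eta\epsilon^2)>1$, we have
$T\le16\bar\Delta/(\eta\epsilon^2)$. The total is therefore
\[
O\big(J^3\bar\Delta(L\epsilon^{-2}+C_f^2C_gL_g\epsilon^{-3})\big).
\]
Substituting $L$ and using $\epsilon\le C_fC_g$ gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:noisy}}
Let $D^{[j]}=\hat g_i^{[j]}-g_i$. By Lemma~\ref{lem:med}, $D^{[j+1]}$ is the $\med$ of
three independent copies of $D^{[j]}$. Each level therefore multiplies the $L^2$ norms
of $D^{[j]}(w)$ and of $D^{[j]}(w)-D^{[j]}(w')$ by at most $4$. At level $0$ these norms
are at most $\sigma_0/\sqrt B$ and $C_g\|w-w'\|/\sqrt B$. The choice of $B$ gives
\eqref{eq:inexact} and $\sigma_1^2/B\le\varsigma^2$, so Proposition~\ref{prop} applies.

For fixed $w$, let $p_j=\Pr(\|D^{[j]}(w)\|>3^{j-j_*}\delta)$. Chebyshev's inequality
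gives $p_0\le1/6$, and Lemma~\ref{lem:med} gives $p_{j+1}\le3p_j^2$. Hence
$p_{j_*}\le2^{-2^{j_*}}\le\epsilon/(2C_fC_g)$.

Fix the iterates and $t$. For a draw with index $i$, let $\tilde y_i=y_{\omega,t}$ if
$\|D_\omega(w_t)\|\le\delta$. Otherwise let $\tilde y_i$ be a fixed element of
$\partial f_i(g_i(w_t))$. Then $\tilde y_i\in S_i^{2\delta}(g_i(w_t))$ always, and
\[
\Big\|\frac1n\sum_i\nabla g_i(w_t)\,\E\tilde y_i\Big\|\le\|G_t\|+\epsilon .
\]
If the sets are convex, they contain the means $\E\tilde y_i$. Otherwise we use Maurey's
sampling argument. For independent $\tilde y_1,\dots,\tilde y_n$,
\[
\E\Big\|\frac1n\sum_i\nabla g_i(w_t)(\tilde y_i-\E\tilde y_i)\Big\|^2\le\frac{C_f^2C_g^2}{n}\le\epsilon^2,
\]
so some realization deviates by at most $\epsilon$. In both cases
$\Res_{2\delta}(w_t)\le\|G_t\|+2\epsilon$, which proves the accuracy claim.

Each block call uses at most $(3^{j_*}+1)B$ sample evaluations. Since
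$2^{j_*}\le2\log_2(2C_fC_g/\epsilon)$, this is $\tilde O(\delta^{-2}+\epsilon^{-2})$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:low}
The instance has $K$ stages and $m$ distinct blocks. To pass a stage, an algorithm must
approach a hidden sign vector, of which each block holds one entry. Along the way the
multipliers switch on and off. Switching creates a force that could cancel the
gradient. In part (a) we make the stages long enough for this force to be small. In
part (b) the force is predictable, so we can subtract it and use shorter stages.

\subsection{The Instance}
Let $m=\lfloor(40\epsilon)^{-2}\rfloor$, which is large when $c_0$ is small. Choose
\[
\text{(a)}\quad h=\max\{2\delta,1/m\},\quad r=h\sqrt m;\qquad\qquad
\text{(b)}\quad h=2\lambda,\quad r=\sqrt h .
\]
Put $\varrho=r/\sqrt m$, $H=h/\varrho$ and $K=\lfloor1/\varrho\rfloor$. For $C_0$ large
enough, both choices satisfy
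\begin{equation}\label{eq:scales}
1/m\le\varrho\le h\le1/2,\qquad r^2\ge h,\qquad 2\le K\le m,\qquad H\ge1,
\end{equation}
and $H=1$ in case (a).

Regard $w\in\R^{m\times K}$ as a vector with columns $w^{(k)}$, and let $x=w/r$. For
$s\in\{\pm1\}^{m\times K}$, put $\hat s=s/\sqrt m$ and $z=x-\hat s$. Let $\chi(a)$ equal
$0$ for $a\le\frac12$, $32(a-\frac12)^2$ on $[\frac12,\frac58]$, $1-32(\frac34-a)^2$ on
$[\frac58,\frac34]$, and $1$ for $a\ge\frac34$. Then $\chi'$ is Lipschitz,
$0\le\chi'\le8$, and $(\chi')^2=128\min\{\chi,1-\chi\}$. Define
\[
\alpha_k=\chi(\|z^{(k)}\|),\qquad \theta_k=\chi\Big(\alpha_k-\sum_{j<k}\alpha_j\Big).
\]
If $\theta_k>0$, then $1-\alpha_k+\sum_{j<k}\alpha_j<\frac12$. Consequently at most one
$\theta_k$ is positive at any point. Since the $\alpha_j$ depend on disjoint columns, we
also get
\begin{equation}\label{eq:theta}
\|\nabla_x\theta_k\|\le8\sqrt{128/2}=64,\qquad \nabla_x\theta_k=0\ \text{ if }\theta_k\in\{0,1\}.
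\end{equation}

Let $c$ be $x$ minus its projection onto the box $[-m^{-1/2},m^{-1/2}]^{m\times K}$, and
let $c_i$ be the $i$th row of $c$. Let $\psi(x)=\int_0^{\|c\|}\min\{a,H\}\,da$. This is
the Moreau envelope, with parameter $1$, of $H$ times the distance to the box, so it is
$1$-smooth. Let $\ell$ be the Moreau envelope of the hinge with parameter $h/2$, so that
$\ell'(a)=\min\{2[a]_+/h,1\}$.

Set $A=2000$. For $i\le m$, the map $g_i$ has the following $2K+1$ components:
\begin{align*}
g_i^0(w)&=A\varrho\Big(\sum_k\alpha_k+\psi(x)\Big)-\sum_k\ell(6h\theta_k-3h),\\
g_i^{k,o}(w)&=-o\,w_{ik}-3h+6h\,\theta_k\,\mathbf 1[s_{ik}=o],\qquad 1\le k\le K,\quad o\in\{\pm1\}.
\end{align*}
The instance contains $\lfloor n/m\rfloor$ copies of each of these blocks, which make up
at least half of all blocks. The remaining blocks have $g_i\equiv0$.

\begin{lemma}
The instance is admissible for every $s$.
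\end{lemma}
\begin{proof}
As a function of $x$, any signed sum of distinct $\alpha_k$ has a block diagonal Hessian
of norm $O(1)$ almost everywhere. Where $\theta_k>0$, the argument of $\chi$ in
$\theta_k$ has gradient norm at most $8$. Only one $\theta_k$ is positive at a time, so
the map $x\mapsto(\theta_k)_k$ is $O(1)$-Lipschitz and $O(1)$-smooth.

Furthermore, $\|\nabla_x\sum_k\alpha_k\|\le8\sqrt K$, $\|\nabla_x\psi\|\le H$, and
$\ell'$ is $(2/h)$-Lipschitz. Hence $g_i$ is $O(1+\sqrt{K/m}+h/r)$-Lipschitz and
$O(h/r^2)$-smooth in $w$. Both constants are $O(1)$ by \eqref{eq:scales}. Finally,
$f(g_i(w))\ge-3h$ for all $w$, and $f(g_i(0))\le AK\varrho+3h\le A+2$.
\end{proof}

\subsection{No Stationary Point Before the Last Stage}
\begin{lemma}\label{lem:large}
Suppose $\alpha_K=1$ at $w$. Then $\Res_\delta(w)\ge4\epsilon$ in case (a), and
$\|\nabla F_\lambda(w)\|\ge4\epsilon$ in case (b).
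\end{lemma}
\begin{proof}
In both cases the multipliers are subgradients of $f$ at distance less than $h$ from
$g_i(w)$, because $\delta\le h/2$ in (a) and $\sqrt2\lambda<h$ in (b). Let $(1,y_i)$ be
their average over the copies of block $i$. Then $y_i\ge0$ and $\|y_i\|\le1$. Define
\[
N=\frac1{\sqrt m}\sum_{i\le m}\nabla g_i(w)(1,y_i).
\]
The residual of the instance has norm at least $\|N\|/(2\sqrt m)\ge20\epsilon\|N\|$. It
therefore suffices to prove $\|N\|\ge1/5$.

Let $k$ be the index with $\theta_k>0$, if there is one. Differentiating gives
\begin{equation}\label{eq:N}
N=A(U+V)+W+6H\beta\,\nabla_x\theta_k ,
\end{equation}
where the last term is absent if there is no such $k$, and
\begin{gather*}
U=\nabla_x\sum_j\alpha_j,\qquad V=\nabla_x\psi,\qquad
W_{ij}=-\frac{y_i^{j,+1}-y_i^{j,-1}}{\sqrt m},\\
\beta=\frac1m\sum_{i\le m}y_i^{k,s_{ik}}-\ell'(6h\theta_k-3h).
\end{gather*}
Here $\|W\|\le1$ and $|\beta|\le1$. The vector $V$ is a nonnegative multiple of $c$,
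with $\|V\|=\min\{\|c\|,H\}$. Every nonzero entry of $U$ or $V$ has the sign of the
corresponding entry of $z$. In particular, $\langle U,V\rangle\ge0$.

Call block $i$ \emph{good} if $\max_j|w_{ij}|\le2h$. For a good block, all components
$g_i^{j,o}$ other than $g_i^{k,s_{ik}}$ are at most $-h$. Any other block has
$\|c_i\|\ge H/\sqrt m$, so at most $m\|c\|^2$ blocks are not good.

We claim that
\begin{equation}\label{eq:beta}
H|\beta|\le2(1+\|V\|).
\end{equation}
In case (a) this holds because $H=1$. In case (b) we have
$\nabla f_\lambda(u_0,u)=(1,[u]_+/\max\{\lambda,\|[u]_+\|\})$. A good block therefore has
$y_i^{k,s_{ik}}=\ell'(6h\theta_k-3h-s_{ik}w_{ik})$, and so
\[
\big|y_i^{k,s_{ik}}-\ell'(6h\theta_k-3h)\big|\le\frac{2|w_{ik}|}{h}\le\frac2H\big(1+\sqrt m\|c_i\|\big).
\]
For any other block, the left side is at most $1\le\sqrt m\|c_i\|/H$. Averaging over $i$
gives $H|\beta|\le2(1+\|c\|)$. Together with $|\beta|\le1$, this proves \eqref{eq:beta}.

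\medskip\noindent\emph{Case 1: no $\theta_j$ equals $1$.}
Then $\sum_j\min\{\alpha_j,1-\alpha_j\}>\frac14$. Otherwise the first $j$ with
$\alpha_j>\frac12$, which exists because $\alpha_K=1$, would have $\theta_j=1$. Hence
$\|U\|^2>32$. By \eqref{eq:theta}, \eqref{eq:N} and \eqref{eq:beta},
\[
\|N\|\ge\frac{A}{\sqrt2}(5+\|V\|)-1-768(1+\|V\|)\ge1 .
\]

\noindent\emph{Case 2: $\theta_k=1$.}
Now $N=A(U+V)+W$. If $\|V\|\ge10^{-3}$, then $\|N\|\ge A\|V\|-1\ge1$. So assume
$\|V\|<10^{-3}$, in which case $\|c\|=\|V\|$.

For a good block, $g_i^{k,s_{ik}}\ge h$ and all other components $g_i^{j,o}$ are at most
$-h$. At distance less than $h$ from $g_i(w)$ these signs persist. Thus $y_i$ is the unit
vector of the component $(k,s_{ik})$, and $W_{ik}=-\hat s_{ik}$. It follows that
\[
\|W^{(k)}+\hat s^{(k)}\|\le2\|c\|\le0.002 .
\]
Since $\|x^{(k)}\|\le1+\|c\|\le1.001$, we also have
\[
-\langle\hat s^{(k)},z^{(k)}\rangle=\tfrac12\big(\|z^{(k)}\|^2+1-\|x^{(k)}\|^2\big)\ge\tfrac12\|z^{(k)}\|^2-0.0011 .
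\]
Finally, $\|z^{(k)}\|\ge\frac12$ because $\alpha_k>0$, and
$\langle U^{(k)}+V^{(k)},z^{(k)}\rangle\ge0$. Therefore
\[
\|N\|\ge\frac{\langle N^{(k)},z^{(k)}\rangle}{\|z^{(k)}\|}\ge\frac14-0.0022-0.002>\frac15 .\qedhere
\]
\end{proof}

\subsection{Each Stage Takes $\Omega(m)$ Calls}
Draw $s$ uniformly. Consider an algorithm making at most $Q=(K-1)\lfloor m/16\rfloor$
calls. Divide the calls into phases $1,\dots,K-1$ of length $\lfloor m/16\rfloor$, and
regard the output as a query in phase $K$.

We define a simulated run. In phase $k$, calls are answered using the formulas for $g_i$
with $\alpha_j$ replaced by $1$ for all $j\ge k$. These formulas have $\theta_j\equiv0$
for $j>k$. An answer for a copy of block $i$ therefore depends on $s$ only through the
columns $1,\dots,k-1$ and the single entry $s_{ik}$.

Call a query in phase $k$ \emph{safe} if
$\langle x^{(j)},\hat s^{(j)}\rangle\le\frac12\|x^{(j)}\|$ for all $j\ge k$. Condition on
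the randomness of the algorithm, on the first $k-1$ columns, and on the entries of column
$k$ used so far. The query is then fixed, and the remaining signs are independent and
uniform. At most $m/16$ entries of column $k$ have been used, so by Cauchy--Schwarz they
contribute at most $\frac14\|x^{(k)}\|$ to the inner product. By Hoeffding's inequality,
the unused entries of a column $j\ge k$ contribute more than $\frac14\|x^{(j)}\|$ with
probability at most $e^{-m/32}$. Hence all queries are safe with probability at least
\[
1-(Q+1)Ke^{-m/32}\ge1-m^3e^{-m/32}\ge\tfrac12 .
\]

At a safe query, $\|z^{(j)}\|^2\ge\|x^{(j)}\|^2-\|x^{(j)}\|+1\ge\frac34$ for all
$j\ge k$. Since $\sqrt3/2>3/4$, these $\alpha_j$ equal $1$ in a neighborhood of the
query, and the simulated answer is the true one. By induction, the two runs coincide
when all queries are safe. The output $\bar w$ then has $\|z^{(K)}\|\ge\sqrt3/2$.

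By \eqref{eq:scales}, $r\ge1/\sqrt m\ge40\epsilon$. So every $w$ within $4\epsilon$ of
$\bar w$ has $\|z^{(K)}\|\ge\sqrt3/2-0.1>3/4$, and Lemma~\ref{lem:large} applies to it.
By averaging, some fixed $s$ gives this conclusion with probability at least $1/2$.

It remains to note that $Q=\Omega(m/\varrho)$. This is
$\Omega(\epsilon^{-2}/\max\{\delta,\epsilon^2\})$ in case (a), and
$\Omega(\lambda^{-1/2}\epsilon^{-3})$ in case (b). \qed

\end{document}
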